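# Exact Algorithms for Size Constrained 2-Clustering below the k-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider splitting $n$ points of $\mathbb R^d$ into clusters of sizes $k\le n/2$ and $n-k$ so as to minimize the sum of squared distances to the centroids. In the plane, Lin, Bertoni and Goldwurm solve this problem by listing all $k$-sets. We ask whether the number of $k$-sets governs the problem in every dimension, and show that it does not. For fixed $d$ and integer coordinates bounded by $\Delta$, we give a deterministic exact algorithm running in $O(nk^{d-3/2}\log^{d+2}(n\Delta))$ time. This is nearly linear in $n$, although there can be $\Omega(n^{\lfloor d/2\rfloor})$ $k$-sets already for constant $k$. For balanced clusters and $d\ge4$ the exponent is $d-1/2$, against $d-1/d$ in the best published bound on halving hyperplanes. We also bound the number of optimal solutions and treat several sizes at once. The main tool is a monotonicity inequality for the $k$-level, which shows that each point is undecided among nearly optimal clusters in only a few directions.

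*Keywords:* size constrained clustering, 2-means, $k$-set, longest vector sum, monotonicity formula

## 1. Introduction

Minimum variance 2-clustering asks for a bipartition of a point set that minimizes the sum of squared distances to the two centroids. In the size constrained version, the cardinality $k$ of the smaller cluster is part of the input. This version is NP-hard when the dimension $d$ is arbitrary [2]. For fixed $d$ it is polynomial, because optimal clusters are separated by a hyperplane and all such separations can be listed in $O(n^d)$ time [6, 11].

The smaller cluster is therefore a *$k$-set*, that is, a set of $k$ points cut off by a hyperplane. Lin, Bertoni and Goldwurm [12] combined this fact with Dey's bound [5] to solve the planar problem in $O(nk^{1/3}\log^2n)$ time. For all sizes together they use $O(n^2\log n)$ time.

In higher dimension this approach gains much less. The best bounds in the literature on the number of $k$-sets are $O(nk^{3/2-\varepsilon})$, for some $\varepsilon>0$, when $d=3$ [20], and $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil-1/d})$ when $d\ge4$ [21]. They improve [17] and [16], respectively; for recent progress in the plane see [14]. The dependence on $n$ cannot be reduced. On the moment curve every union of $\lfloor d/2\rfloor$ intervals is cut off by a hyperplane, which gives $\Omega(n^{\lfloor d/2\rfloor})$ $k$-sets as soon as $k\ge\lfloor d/2\rfloor$.

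This suggests a question. *Does one have to pay for all the $k$-sets, and does the advantage of knowing the cluster sizes fade as the dimension grows?*

For integer inputs we answer no to both parts. Up to a factor polynomial in $\log n$ and in the bit length of the coordinates, we solve the problem in time $nk^{d-3/2}$. The same expression bounds the number of optimal solutions. For $d\ge4$ it is smaller than the $k$-set bound above by the factor
$$(n/k)^{\lfloor d/2\rfloor-1}k^{1/2-1/d}\ \ge\ n^{1/2-1/d}.$$
With the same convention, we obtain time $nk^{4/3}$ for $d=3$, and time $n^{d-1/2}\sqrt s$ for any $s$ prescribed sizes. The algorithms also solve the problem of choosing $k$ vectors with the longest Euclidean sum [18].

Our procedure is a branch and bound over directions, a standard way of approximating a Euclidean norm. The new part is its worst-case analysis, which borrows three ideas. Balancing short pairs against Lovász's lemma goes back to [9], and was combined with a grid in [7] for dense point sets. Confining a subset problem to small neighbourhoods is the method of [8]. Lemma 3 adapts the monotonicity formula for varifolds [1].

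## 2. Problem definition

The dimension $d\ge2$ is fixed, and implied constants depend only on $d$. We write $B(z,r)$ for a closed Euclidean ball and $\mathrm{vol}_j$ for $j$-dimensional measure, where $\mathrm{vol}_0$ counts points. For a cluster $A$ let
$$S_A=\sum_{a\in A}a,\qquad W(A)=\sum_{a\in A}\big\|a-S_A/|A|\big\|^2 .$$

> **2-SCC-$d$ problem**
> The input is a set $X\subset\mathbb Z^d\cap[-\Delta,\Delta]^d$ of $n$ points and an integer $1\le k\le n/2$. The output is a $k$-subset $A\subset X$ minimizing $W(A)+W(X\smallsetminus A)$.

We put $\lambda=\log(2n\Delta)$. Arithmetic operations and comparisons have unit cost. General position is assumed only in Section 8.

If $S_X=0$, then by [12, Proposition 1], whose proof is valid in any dimension,
$$W(A)+W(X\smallsetminus A)=\sum_{p\in X}\|p\|^2-\frac{n}{k(n-k)}\|S_A\|^2 .$$
The map $p\mapsto np-S_X$ centres the input and changes $\lambda$ by a constant factor. From now on, therefore, an *optimal* set is a $k$-subset attaining
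$$R=\max_{|A|=k}\|S_A\|.$$
Two $k$-subsets differing by one exchange have different integer sums, so $R\ge1$. The centring will not be used again.

Given a vector $u$, the *value* of a point $p$ is $\langle p,u\rangle$. Let $h(u)=\max_{|A|=k}\langle S_A,u\rangle$. A *top set* for $u$ is a $k$-subset attaining this maximum. A *pivot* for $u$ is a point whose value equals the $k$-th largest value, counted with multiplicity. A *direction* is a unit vector.

## 3. Nearly optimal clusters

In this section and in Section 5, $X$ is any family of $n>k$ real vectors, possibly repeated, and $d=1$ is allowed. We assume that $X$ is *normalized*: $\|S_A\|\le1$ for every $k$-subset $A$. For a direction $u$ and $\delta>0$ define
$$\mathcal A(u,\delta)=\{A:\ |A|=k,\ \langle S_A,u\rangle\ge1-\delta^2/2\}.$$
A point is *undecided* if it belongs to some but not all members of $\mathcal A(u,\delta)$. Let $U(u,\delta)$ be the set of undecided points.

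**Lemma 1 (Locality Lemma).** *Let $u,v$ be directions.*

1. *If $A\in\mathcal A(u,\delta)$, then $\|S_A-u\|\le\delta$.*
2. *$\mathcal A(u,\delta)\subseteq\mathcal A(v,\delta+\|u-v\|)$, and the same inclusion holds for $U$.*
3. *If $U(u,\delta)\neq\emptyset$ and $p$ is a pivot for $u$, then $p\in U(u,\delta)\subseteq B(p,4\delta)$.*

*Proof.* The first claim follows from $\|S_A-u\|^2\le2-2\langle S_A,u\rangle$. For the second, put $\eta=\|u-v\|$. Then
$$1-\langle S_A,v\rangle=1-\langle S_A,u\rangle+\langle S_A-u,u-v\rangle+\langle u,u-v\rangle\le\frac{\delta^2}2+\delta\eta+\frac{\eta^2}2 .$$

For the third, take a top set $A$ in which $p$ has least value, and a point $q$ of largest value outside $A$. The family $\mathcal A(u,\delta)$ has at least two members, so it contains $A$ and $A-p+q$. Hence $p$ is undecided, and $\|p-q\|\le2\delta$ by the first claim.

A best $k$-subset omitting a given $a\in A$ is $A-a+q$. A best one containing a given $b\notin A$ is $A-p+b$. Thus $\|a-q\|\le2\delta$ if $a$ is undecided, and $\|b-p\|\le2\delta$ if $b$ is undecided. □

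## 4. Some tools of Computational Geometry

We use a sharp form of Lovász's lemma, due to Clarkson [4] in the dual setting and to Welzl [19].

**Theorem 1.** *Let $P\subset\mathbb R^{j+1}$ be finite and in general position. Consider the $j$-simplices spanned by $P$ that have exactly $i$ points of $P$ strictly above their hyperplane. Almost every vertical line meets at most $\binom{i+j}{j}$ of them.*

We also need three deterministic algorithms.

**Theorem 2.**

1. *A set of $m$ points of $\mathbb R^d$ can be preprocessed in $O(m^d)$ time so that the number and the sum of the points in a query halfspace are found in $O(\log 2m)$ time* [3, 13].
2. *The sizes and sums of all subsets of $m$ points of $\mathbb R^3$ cut off by a plane can be listed in $O(m^3)$ time, by traversing the dual arrangement* [6].
3. *A farthest pair among $N$ points of $\mathbb R^3$ can be found in $O(N\log N)$ time* [15].

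## 5. Directions in which a point is undecided

The following estimate is the core of the paper. Note that it does not involve $n$.

**Theorem 3.** *Let $X$ be normalized, $z\in\mathbb R^d$, $\delta>0$ and $L=\log(2+1/\delta)$. Then the set*
$$D=\{u:\ \|u\|=1,\ U(u,\delta)\cap B(z,\delta)\neq\emptyset\}$$
*satisfies $\mathrm{vol}_{d-1}(D)=O\big((k\delta L)^{d-1}\big)$.*

We may assume that the coordinates of the points are algebraically independent. Indeed, shrink $X$ slightly and perturb it, so that it stays normalized, each point moves by at most $\delta$, and each $k$-sum moves by at most $\delta^2$. Then $D$ is contained in the corresponding set for the new family and $2\delta$. We may also assume $d\ge2$ and $\delta\le1$, since the other cases are trivial.

### 5.1. Faces and their mass

For a direction $u$, let $T$ be the set of pivots and $I$ the set of points of larger value. Then $|T|\le d$ and
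$$|I|<k\le|I|+|T|.\tag{1}$$
A *face* $\sigma$ is a nonempty set consisting of all directions with a given pair $(I,T)$. We write $T_\sigma=T$ and call $j=|T|-1$ the *order* of $\sigma$.

Such a face lies in the great sphere of dimension $d-1-j$ orthogonal to the simplex $\mathrm{conv}\,T$, where it is defined by strict linear inequalities. Let $S_\sigma$ be the sum of $I$ and of some fixed $k-|I|$ points of $T$. Then $h(u)=\langle S_\sigma,u\rangle$ on the closure of $\sigma$.

For $r>0$ define a measure on the unit sphere by
$$\mu_j^r=\sum_{\sigma\text{ of order }j}r^{-j}\,\mathrm{vol}_j\big(\mathrm{conv}\,T_\sigma\cap B(z,r)\big)\cdot\mathrm{vol}_{d-1-j}|_\sigma .$$

**Lemma 2.** *For $0\le j\le d-1$ and $r>0$, the total mass of $\mu_j^r$ is $O(k^j)$.*

*Proof.* The case $j=0$ is clear. Let $j\ge1$, and put
$$K_\sigma=\mathrm{conv}\,T_\sigma\cap B(z,r),\qquad\hat\sigma=\{tu:\ u\in\sigma,\ 0<t\le1\}.$$
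We must show that $\sum_\sigma\mathrm{vol}_j(K_\sigma)\,\mathrm{vol}_{d-j}(\hat\sigma)=O(r^jk^j)$.

By the Cauchy–Binet formula there is a set $J$ of $j$ coordinates such that the projection $\pi_J$ has Jacobian at least $\binom dj^{-1/2}$ on the affine hull of $T_\sigma$. The projection $\pi_{J'}$ onto the other coordinates has the same Jacobian on the orthogonal complement, because complementary minors of an orthogonal matrix agree up to sign. Assign $\sigma$ to such a $J$.

For fixed $J$, the products $\pi_JK_\sigma\times\pi_{J'}\hat\sigma$ lie in a common set of volume $O(r^j)$. It suffices to show that almost every $(a,y)$ lies in $O(k^j)$ of them.

Map each $p\in X$ to $(\pi_Jp,\langle\pi_{J'}p,y\rangle)\in\mathbb R^{j+1}$. The image is in general position when $y$ is a coordinate vector, and hence for almost every $y$. Suppose that $(a,y)$ lies in the product for a face with pair $(I,T)$, and take $(x,y)\in\hat\sigma$. The linear form with coefficients $(x,1)$ is constant on the image of $T$, and is larger exactly on the image of $I$.

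So the image of $T$ spans a simplex that meets the vertical line through $a$ and has $|I|$ points above its hyperplane. This simplex determines the face. By (1) we have $k-j-1\le|I|\le k-1$, and Theorem 1 gives $O(k^j)$ faces. □

### 5.2. A monotonicity inequality

Let $h_+=\max(h,0)$ and define
$$\rho(u)=\sqrt{\delta^2+1-h_+(u)^2},\qquad\Lambda_j(r)=\int\rho^{-(d-1-j)}\,d\mu_j^r .$$
We have $\delta\le\rho\le\sqrt2$, and $\rho$ is small in the nearly optimal directions. These directions have large weight in $\Lambda_0$, whereas $\Lambda_{d-1}$ is just a total mass. The next lemma passes from one to the other.

**Lemma 3 (Monotonicity Lemma).** *For $0\le j\le d-2$ and $0<r\le4^d\delta$,*
$$\Lambda_j(r)=O(L)\,\big(k^j+\Lambda_{j+1}(4r)\big).$$

*Proof.* Put $e=d-1-j\ge1$ and $G(t)=t^{-e}(1+\ln(t/\delta))$. For $\delta\le t\le\sqrt2$ we have
$$G'(t)\le0,\qquad eG(t)+tG'(t)=t^{-e},\qquad G(t)=O(L)\,t^{-e}.$$

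*The vector field.* On each face $\sigma$ of order $j$ consider $Z=-G(\rho)\nabla h$, where derivatives are taken in the $e$-dimensional great sphere of $\sigma$. This field is $C^1$ up to the boundary. Since $h$ is the restriction of a linear form of norm at most 1,
$$\operatorname{div}\nabla h=-eh,\qquad\|\nabla h\|^2\le1-h^2\le\rho^2,\qquad\nabla\rho=-h_+\nabla h/\rho .$$
Consequently
$$\operatorname{div}Z=ehG(\rho)+h_+G'(\rho)\|\nabla h\|^2/\rho .$$
Where $h\ge0$, this is at least $h\,(eG(\rho)+\rho G'(\rho))=h\rho^{-e}$. Where $h<0$, we have $\rho\ge1$ and it is at least $-O(L)$. Since $\rho^{-e}=O(1)$ where $h\le1/2$, we obtain everywhere
$$\operatorname{div}Z\ge\tfrac12\rho^{-e}-O(L).\tag{2}$$

Choose a $(1/r)$-Lipschitz function $\varphi:\mathbb R^d\to[0,1]$ equal to 1 on $B(z,r)$ and to 0 outside $B(z,2r)$. For a set $T$ of $j+1$ points let $w(T)=r^{-j}\int_{\mathrm{conv}\,T}\varphi$. The measure $\sum_\sigma w(T_\sigma)\mathrm{vol}_e|_\sigma$ lies between $\mu_j^r$ and $2^j\mu_j^{2r}$. Hence (2) and Lemma 2 give
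$$\tfrac12\Lambda_j(r)\le O(Lk^j)+\sum_\sigma w(T_\sigma)\int_\sigma\operatorname{div}Z .\tag{3}$$

*The boundary terms.* We apply the divergence theorem on each $\sigma$. Up to sets of dimension $e-2$, its boundary consists of faces of order $j+1$. Fix such a face $\tau$, with pair $(I,T)$.

For $s\in T$, let $\nu_s$ be the outer unit normal of $\mathrm{conv}\,T$, within its affine hull, at the facet $\mathrm{conv}(T-s)$. Let $H_s$ be the height of $s$ over that facet. Moving from $u\in\tau$ along $\nu_s$ keeps the points of $T-s$ tied and puts $s$ below them. Thus the faces of order $j$ adjacent to $\tau$ form at most two families:

- the faces $(I,T-s)$, $s\in T$, with outer normal $-\nu_s$, present exactly when $k\le|I|+j+1$;
- the faces $(I+s,T-s)$, $s\in T$, with outer normal $\nu_s$, present exactly when $|I|+1<k$.

Neither condition depends on $s$. Fix one family, and write $S_s$ for the vector $S_\sigma$ of its member indexed by $s$. The weighted flux of the family at $u\in\tau$ is
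$$\pm G(\rho)\sum_{s\in T}w(T-s)\langle S_s,\nu_s\rangle .\tag{4}$$
Let $V=\mathrm{vol}_{j+1}(\mathrm{conv}\,T\cap B(z,4r))$. We claim that the sum in (4) is $O(\rho\,r^{-j-1}V)$ in absolute value. To prove this, write $S_s=S_\tau+(S_s-S_\tau)$.

*The terms with $S_\tau$.* The divergence theorem inside the simplex gives
$$\sum_sw(T-s)\,\nu_s=r^{-j}\int_{\mathrm{conv}\,T}\nabla\varphi ,$$
where the gradient is taken along the simplex. This vector is orthogonal to $u$ and has norm at most $r^{-j-1}V$. The component of $S_\tau$ orthogonal to $u$ has norm at most $\sqrt{1-h^2}\le\rho$. So these terms contribute at most $\rho\,r^{-j-1}V$.

*The terms with $S_s-S_\tau$.* Both $S_s$ and $S_\tau$ are sums of $I$ and of $k-|I|$ points of $T$. If $k=|I|+|T|$, they coincide. Otherwise $|\langle S_s-S_\tau,\nu_s\rangle|\le H_s$. In this case any two points of $T$ are exchanged by two top sets for $u$. The sums of these sets have equal components along $u$, so $\operatorname{diam}T\le2\rho$.

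Let $K=\mathrm{conv}(T-s)\cap B(z,2r)$ and $\theta=\min(1,r/\rho)$. The points $(1-t)y+ts$, with $y\in K$ and $0\le t\le\theta$, lie in $\mathrm{conv}\,T\cap B(z,4r)$. Therefore
$$V\ge\mathrm{vol}_j(K)\,H_s\int_0^\theta(1-t)^j\,dt\ge r^jw(T-s)\,H_s\,\frac{\theta}{j+1}.$$
Since $r\le4^d\delta\le4^d\rho$, we have $1/\theta=O(\rho/r)$. Thus $w(T-s)H_s=O(\rho\,r^{-j-1}V)$, and the claim follows.

By the claim, (4) is $O(L)\,\rho^{-(e-1)}(4r)^{-j-1}V$ in absolute value. Integrating over all $\tau$ bounds the last term of (3) by $O(L)\Lambda_{j+1}(4r)$. □

*Proof of Theorem 3.* Lemma 2 gives $\Lambda_{d-1}(r)=O(k^{d-1})$ for every $r$. Applying Lemma 3 with $r=5\cdot4^j\delta$, for $j=0,\dots,d-2$, yields $\Lambda_0(5\delta)=O((kL)^{d-1})$.

If $u\in D$, then $h(u)\ge1-\delta^2/2$, so $\rho(u)\le\sqrt2\,\delta$. By Lemma 1, every pivot for $u$ lies in $B(z,5\delta)$. Almost every direction belongs to a face of order 0, and hence $\mathrm{vol}_{d-1}(D)\le(\sqrt2\,\delta)^{d-1}\Lambda_0(5\delta)$. □

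## 6. Solving the plain problem

We return to an integer input and a single size $k$. In the analysis, $\mathcal A$ and $U$ refer to the normalized family $X/R$, whose points we identify with those of $X$.

A *cell of level $i$* is one of the closed $(d-1)$-cubes of side $2^{1-i}$ that tile the boundary of $[-1,1]^d$. We identify a cell with its radial projection on the unit sphere. Let $\delta_i=d\,2^{1-i}$. A cell has diameter at most $\delta_i$ and area $\Omega(\delta_i^{d-1})$, and a ball of radius $O(\delta_i)$ meets $O(1)$ cells. Let $i_0$ be the first level with $\delta_i\le1$. In each cell $C$ we designate one corner $x_C$.

For a corner $x$ of level $i$, order $X$ by decreasing scalar product with
$$\tilde x=N^d2^ix+(N^{d-1},\dots,N,1),\qquad N=2\Delta+1 .$$
These products are distinct integers, and the order refines that of the values $\langle p,x\rangle$. Let $A(x)$ consist of the first $k$ points, let $p(x)$ be the last of them, and let $S(x)=S_{A(x)}$. The *record* of $x$ is the pair $(S(x),p(x))$.

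Let $R_0$ be the largest value of $h$ on the $2d$ signed coordinate vectors, so that $R/\sqrt d\le R_0\le R$. At level $i$ we cover $\mathbb R^d$ by a grid of half-open boxes, whose side $g_i$ is the least power of two not smaller than $20d\,\delta_iR_0$. Then
$$20\delta_iR\le g_i\le40d\,\delta_iR .\tag{5}$$
The *neighbourhood* $Y(C)$ of a cell is the set of input points in the $3^d$ boxes around and including the box of $p(x_C)$.

**Algorithm 1** (Solving 2-SCC-$d$)

1. Let $\mathcal C$ be the set of cells of level $i=i_0$. Compute the records of their corners by sorting.
2. Let $M$ be the largest norm of a $k$-sum found so far.
3. Remove from $\mathcal C$ every cell whose corners all have the same sum $S(x)$.
4. Remove every cell with $\langle S(x_C),x_C\rangle<(1-\delta_i^2/2)\,M\,\|x_C\|$.
5. If $\mathcal C$ is empty, return a top set for the longest sum found.
6. Replace each cell by its $2^{d-1}$ children and compute the records of their corners. Increase $i$ and go to step 2.

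Square roots are avoided by comparing squares. A cell that passes steps 3 and 4 is called *live*.

**Proposition 1.** *Algorithm 1 stops after $O(\lambda)$ levels and returns an optimal set. Every optimal set equals $A(x_C)$ for some cell $C$ removed in step 3. Moreover, let $C$ be a live cell of level $i$ and let $v\in C$. Then:*

1. *$\mathcal A(v,4\delta_i)$ contains every top set of every direction in $C$;*
2. *$U(v,4\delta_i)$ is nonempty, contains the pivots for $v$, and is contained in $Y(C)$.*

*Proof.* Write $\delta=\delta_i$. Let $A^*$ be optimal and $u^*=S_{A^*}/R$. Every top set for $u^*$ has sum $S_{A^*}$. A tie between the $k$-th and $(k+1)$-th values would give two top sets with different sums, so $A^*$ is the only top set for $u^*$.

Suppose that a current cell contains $u^*$. On this cell $h(u)\ge R\langle u^*,u\rangle\ge(1-\delta^2/2)R$. Hence step 4 does not remove it, and
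$$M\ge(1-\delta^2/2)R .\tag{6}$$
If step 3 removes it, then $h=\langle S(x_C),\cdot\rangle$ on the whole cell, by convexity. In that case $A(x_C)=A^*$, and $M=R$ from then on. Thus (6) holds at every level.

Now let $C$ be live and let $u$ be the direction of $x_C$. Step 4 and (6) give $h(u)\ge(1-\delta^2)R$, so $\mathcal A(u,2\delta)\ne\emptyset$. For $v'\in C$, Lemma 1 shows that $\mathcal A(v',3\delta)$ is nonempty. It therefore contains all top sets for $v'$, and it is contained in $\mathcal A(v,4\delta)$. This proves item 1.

Two corners of $C$ have different sums, so $U(v,4\delta)\ne\emptyset$. By Lemma 1 this set contains the pivots for $v$ and lies in $U(u,5\delta)$, whose points are within distance $20\delta R$ of $p(x_C)$. Item 2 follows from (5).

Finally, these two integer sums are at distance at most $8\delta R$, by item 1 and Lemma 1. So live cells exist only while $\delta\ge1/(8R)$, that is, for $O(\lambda)$ levels. In particular, a cell containing $u^*$ is eventually removed in step 3. □

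We next implement step 6, using a parameter $m$. At each level, divide the points of each box into groups of size $m$ and at most one smaller group. Build the structure of Theorem 2(1) for each group. This takes $O(n\lambda+nm^{d-1})$ time.

**Lemma 4.** *The records for the children of a live cell $C$ can be computed in $O\big((1+|Y(C)|/m)\lambda^2\big)$ time.*

*Proof.* Let $Y=Y(C)$. It is a union of $O(1+|Y|/m)$ groups, so a halfspace query on $Y$ takes $O((1+|Y|/m)\lambda)$ time. One query, with normal $\tilde x_C$ and boundary through $p(x_C)$, gives $k'=|A(x_C)\cap Y|$ and the sum of $A(x_C)\smallsetminus Y$.

Let $x$ be a corner of a child. By Proposition 1, $A(x)\smallsetminus Y=A(x_C)\smallsetminus Y$ and $p(x)\in Y$. Hence $A(x)\cap Y$ consists of the first $k'$ points of $Y$ in the order of $\tilde x$, and $p(x)$ is the last of them.

The products with $\tilde x$ are distinct integers of $O(\lambda)$ bits. Binary search on the threshold therefore finds the sums of the first $k'$ and the first $k'-1$ points with $O(\lambda)$ queries. These sums determine the record. □

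**Lemma 5.** *At each level:*

1. *the sum of $|Y(C)|$ over the live cells is $O(n(k\lambda)^{d-1})$;*
2. *the number of live cells with $|Y(C)|\le m$ is $O(nm(k\lambda)^{d-2})$.*

*Proof.* Write $\delta=\delta_i$. We may assume $\delta\ge1/(8R)$, so that $\log(2+1/\delta)=O(\lambda)$. By (5), every neighbourhood has diameter at most $c\delta R$, for a constant $c\ge4$.

Fix $y\in X$. If $C$ is live and $y\in Y(C)$, then $U(v,c\delta)$ meets $B(y/R,c\delta)$ for every $v\in C$, by Proposition 1. By Theorem 3 these cells have total area $O((k\delta\lambda)^{d-1})$, so there are $O((k\lambda)^{d-1})$ of them. Summing over $y$ proves item 1.

For item 2, take corners $x,x'$ of $C$ with $A(x)\ne A(x')$. Choose $a\in A(x)\smallsetminus A(x')$ and $b\in A(x')\smallsetminus A(x)$. Then $\langle a-b,x\rangle\ge0\ge\langle a-b,x'\rangle$, so $C$ contains a direction $v$ in the subspace $E=(a-b)^\perp$. Also $a,b\in U(v,4\delta)\subseteq Y(C)$. Charge $C$ to the pair $(a,b)$.

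Each point lies in at most $3^d$ distinct neighbourhoods. So the neighbourhoods of size at most $m$ contain $O(nm)$ pairs in total.

Fix one pair and project $X/R$ orthogonally onto $E$. The projected family is normalized, and for directions in $E$ it has the same families $\mathcal A$. Each charged cell supplies a cap of radius $\delta$ in the unit sphere of $E$, throughout which $a\in U(\cdot,5\delta)$. These caps have measure $\Omega(\delta^{d-2})$ and bounded overlap. Theorem 3, applied in dimension $d-1$ with $z$ the projection of $a/R$, shows that there are $O((k\lambda)^{d-2})$ of them. □

**Theorem 4.** *Algorithm 1 solves the 2-SCC-$d$ problem in $O(nk^{d-3/2}\lambda^{d+2})$ time. Every instance has $O(nk^{d-3/2}\lambda^d)$ optimal solutions.*

*Proof.* By Lemma 5, at each level
$$\sum_{C\text{ live}}\Big(1+\frac{|Y(C)|}m\Big)=O\Big(n\lambda^{d-1}\Big(\frac{k^{d-1}}m+mk^{d-2}\Big)\Big).$$
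Take $m=\lceil\sqrt k\,\rceil$. Then this sum is $O(nk^{d-3/2}\lambda^{d-1})$, which also bounds the preprocessing time of the level. Lemma 4 contributes a factor $O(\lambda^2)$, and there are $O(\lambda)$ levels. By Proposition 1, the number of optimal solutions is at most the total number of cells. □

## 7. Solving the plain problem in dimension three

When $d=3$, cells with a small neighbourhood can be settled without further subdivision.

**Theorem 5.** *The 2-SCC-3 problem can be solved in $O(nk^{4/3}\lambda^5)$ time.*

*Proof.* Let $m=\lceil k^{2/3}\rceil$. After step 4, remove the live cells with $|Y(C)|\le m$. Class them by the box of $p(x_C)$, which determines $Y=Y(C)$, and by $k'=|A(x_C)\cap Y|$.

For one class, let $P$ be the set of vectors $-S_{A(x_C)\smallsetminus Y}$. Let $Q$ be the set of sums of the $k'$-subsets of $Y$ cut off by a plane. Every difference $q-p$, with $p\in P$ and $q\in Q$, is a $k$-sum. Hence $P$ and $Q$ have diameter at most $2R$. If a cell of the class contains an optimal direction $u^*$, then by Proposition 1 one of these differences has norm $R$.

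A grid of side $R_0/2$ divides each of $P$ and $Q$ into $O(1)$ parts of diameter less than $R$. For each part of $P$ and each part of $Q$, compute a farthest pair of their union. If it has one point in each part, add the corresponding $k$-sum to those found. This finds a difference of norm $R$ whenever there is one.

So if a cell containing $u^*$ is removed here, then $M=R$ afterwards. Thus (6), the two items of Proposition 1, and Lemmas 4 and 5 remain valid, and the output is optimal.

By Lemma 5(1), each level now has $O(nk^2\lambda^2/m)$ cells, and their records take $O(nk^2\lambda^4/m)$ time. By Theorem 2(2), all the sets $Q$ of one level are listed in $O(\sum|Y|^3)=O(nm^2)$ time. The farthest pairs cost $O(\lambda)$ per element of a set $P$ or $Q$. Summing over $O(\lambda)$ levels gives the bound. □

## 8. Solving the problem for several sizes

The full problem of [12] asks for a solution for every size, and relaxed size constraints [10] allow any size from a given set. The next bound interpolates between one size and all sizes.

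**Theorem 6.** *If no $d+1$ input points lie on a hyperplane, then optimal solutions for any $s$ prescribed sizes can be computed in $O(n^{d-1/2}\sqrt s\,\lambda^{d+2})$ time.*

*Proof.* Run Algorithm 1 for each size, with $m=\lceil\sqrt{ns}\,\rceil$. The grid sides used by live cells are powers of two between 1 and $(n\Delta)^{O(1)}$. So there are $O(\lambda)$ grids, and each run uses each grid at most once. We preprocess each grid only once, in $O(n\lambda+mn^{d-1})$ time.

Fix a grid. By Lemma 5(1), the sum of $|Y(C)|/m$ over the live cells of all runs is $O(sn^d\lambda^{d-1}/m)$. We claim that all runs together have $O(mn^{d-1})$ live cells with $|Y(C)|\le m$.

The top set is not constant on such a cell, so some $v\in C$ has two top sets. Then $v$ has two distinct pivots $a,b$, both in $Y(C)$. As before, there are $O(nm)$ possible pairs.

For one pair, the hyperplanes $(p-a)^\perp$, $p\in X\smallsetminus\{a,b\}$, divide $(a-b)^\perp$ into $O(n^{d-2})$ relatively open cones. The cone containing $v$ determines the points above $a$ and the at most $d$ points tied with $a$. This leaves $O(1)$ choices for $k$ and for a top set $A$ for $v$. Given these, the level $i$ is fixed, and $v$ is within $4\delta_i$ of $S_A/R$ by Proposition 1 and Lemma 1. Hence there are $O(1)$ choices for $C$, which proves the claim.

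By Lemma 4, the total time is $O\big(\lambda^{d+2}(sn^d/m+mn^{d-1})\big)$, as required. □

## 9. Conclusions

Size constrained 2-clustering does not require listing the $k$-sets. In every fixed dimension, and up to powers of $\log(n\Delta)$, the running time is linear in $n$ for fixed $k$. For every $k$ it saves at least a factor $\sqrt n$ over listing all hyperplane separations. The gain comes from the Euclidean norm, since nearly optimal clusters with close directions can differ only inside a small ball.

We do not improve the planar algorithm of [12]. Unlike that algorithm, ours depend on the bit length of the coordinates and use more than linear space. Nor do we claim that the exponent $d-3/2$ is optimal. Any power saving in the factor $m$ of Lemma 5(2), which charges every close pair in full, would lower it.
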